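\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{geometry}
\usepackage[numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Isq}{I_{\mathrm{sq}}}
\newcommand{\Ilad}{I_{\ell_1}}
\newcommand{\Ihub}{I_{\mathrm{Hub}}}
\newcommand{\Irank}{I_{\mathrm{rank}}}

\title{How much can the Heavy Lasso lose? A sharp $\pi^2/16$ efficiency bound for the Student loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Heavy Lasso fits a sparse linear model with the Student loss $\log(1+t^2/\nu)$. Its usual competitors use the squared, $\ell_1$, Huber or rank-based loss. Rates of convergence do not separate these methods, so we compare their constants. We prove that, for every bounded symmetric unimodal noise density, the Student loss with tuned $\nu$ has asymptotic efficiency at least $\pi^2/16\approx0.617$ relative to the best of the four competitors, even when the Huber threshold is also tuned. No moment is assumed. The constant is sharp, and it is attained by exactly one noise law up to scale. The even moments of this law are $1,1,3,13,68,\dots$, Tutte's numbers of planar triangulations. Against the $\ell_1$ loss, the bound needs neither symmetry nor unimodality. No bound holds in the reverse direction, even for the best convex loss. Finally, two moments of the data augmentation weights suffice to choose $\nu$, and the factor $16/\pi^2$ carries over to the squared error of the resulting algorithm in high dimensions.
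\end{abstract}

Keywords: robust regression; Lasso; Student loss; asymptotic relative efficiency; least favourable distribution

\section{Introduction}
\label{sc_intro}

Sparse linear regression with heavy-tailed noise is commonly carried out by solving
\begin{equation}
\label{eq_pen}
\min_{\beta\in\mathbb{R}^p}\Big\{\frac1n\sum_{i=1}^n\rho(y_i-x_i^\top\beta)+\lambda\|\beta\|_1\Big\},
\end{equation}
where $\rho$ grows more slowly than the squared loss of the Lasso \citep{tibshirani}. The noise law is rarely known when $\rho$ is chosen. It is therefore useful to know how much a given choice can cost.

Mai \citep{mai} proposed the Heavy Lasso, in which $\rho$ is the negative log-density of a Student law with $\nu$ degrees of freedom. That paper compares the method by simulation with four alternatives: the squared loss, the $\ell_1$ loss \citep{wang2007}, the Huber loss \citep{huber} and the Wilcoxon rank loss \citep{wang2020}. The Heavy Lasso does well under Gaussian, $t_3$ and Cauchy noise, but these are laws for which the Student family contains the likelihood or approaches it. The choice of $\nu$ is left open. This suggests a question: if $\nu$ is chosen well, how far can the Heavy Lasso fall behind its four competitors under \emph{other} noise laws?

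The model for such a statement is the theorem of Hodges and Lehmann \citep{hl}, by which the Wilcoxon procedure has efficiency at least $108/125$ relative to least squares. Guarantees of this type support composite quantile regression \citep{zouyuan} and the rank Lasso \citep{wang2020}. Feng, Kao, Xu and Samworth \citep{feng} identified the best convex loss for a given density and studied its efficiency relative to maximum likelihood.

Less is known for redescending losses. Their penalized versions attain the usual sparse rates under suitable conditions \citep{loh,mbm,beyhum}. Their tuning constants can be chosen by likelihood \citep{ng,miao} or by minimizing an estimated variance \citep{wang2013}, an idea that goes back to \citep{jaeckel,yohai}. A tuned family that has the squared loss as a limit is at least as efficient as least squares; see for example \citep{yao}. This argument gives nothing against robust competitors, since the $\ell_1$ and Huber losses are not limits of Student losses. We know of no earlier positive lower bound, uniform over unimodal noise, for the efficiency of the Student or Cauchy loss relative to either of them.

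In this work we find the exact answer, $\pi^2/16$, and the unique least favourable law. The proof rests on a special property of the Student loss: its efficiency is determined by the mean data augmentation weight and the derivative of that mean in $\nu$. A bound on the efficiency for all $\nu$ is thus a differential inequality, which can be solved. The extremal law has Tutte's triangulation numbers \citep{tutte} as its even moments. Penson, G\'orska, Horzela and Duchamp \citep{penson} showed that these numbers are the moments of a probability density and computed it. Its role in robust statistics appears to be new.

Section \ref{sc_method} states the efficiency bounds. Section \ref{sc_algo} gives a tuned algorithm and its error in high dimensions, and Section \ref{sc_conclusion} concludes. All proofs are in Appendix \ref{sc_proof}.

\section{Problem and Method}
\label{sc_method}

\subsection{Model and compared losses}

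We observe i.i.d.\ pairs from the model $y_i=x_i^\top\beta^*+\epsilon_i$, where the noise is independent of the centred covariates. We write $\epsilon$ for a generic noise variable, not almost surely zero, and $f$ for its density if it has one. The Heavy Lasso is \eqref{eq_pen} with
$$
\rho_\nu(t)=\frac{\nu+1}{2}\log\Big(1+\frac{t^2}{\nu}\Big),
\qquad
\psi_\nu(t)=\rho_\nu'(t)=\frac{(\nu+1)t}{\nu+t^2}.
$$
A loss with score $\psi=\rho'$ is measured by
$$
I(\psi)=\frac{\{\E\psi'(\epsilon)\}_+^2}{\E\psi(\epsilon)^2},
$$
the reciprocal of Huber's asymptotic variance \citep{huber}. For a nondecreasing score, $\E\psi'(\epsilon)$ means $\int f\,d\psi$. A ratio of two such numbers is an asymptotic relative efficiency. For the Student loss we put
$$
I_\nu=I(\psi_\nu),\qquad S=\sup_{\nu>0}I_\nu .
$$
The corresponding classical quantities for the four competitors are
$$
\Isq=\frac1{\E\epsilon^2},\qquad
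\Ilad=4f(0)^2,\qquad
\Ihub(\tau)=\frac{\mathbb{P}(|\epsilon|\le\tau)^2}{\E\min(\epsilon^2,\tau^2)},\qquad
\Irank=12\Big(\int f^2\Big)^2 .
$$
The benchmark is the best of them,
$$
B=\max\Big\{\Isq,\ \Ilad,\ \sup_{\tau>0}\Ihub(\tau),\ \Irank\Big\}.
$$

\subsection{Intuition on the least favourable noise}

Put $a=\sqrt\nu$ and
\begin{equation}
\label{eq_uv}
u(a)=\E\frac{a}{a^2+\epsilon^2},\qquad
v(a)=-u'(a)=\E\frac{a^2-\epsilon^2}{(a^2+\epsilon^2)^2}.
\end{equation}
Up to a known factor, $u(a)$ is the mean of the weight $(\nu+1)/(\nu+\epsilon^2)$ in the E-step of \citep{mai}. We have $\E\psi_\nu'=(\nu+1)v$ and $\E\psi_\nu^2=(\nu+1)^2(u/a-v)/2$, so
\begin{equation}
\label{eq_key}
I_\nu=\frac{2\,v(a)_+^2}{u(a)/a-v(a)} .
\end{equation}
Moreover $u(0+)=\pi f(0)$, and $au(a)\to1$ as $a\to\infty$. If the $\ell_1$ loss is very efficient, then $u$ starts high and must fall quickly somewhere. By \eqref{eq_key}, some Student loss is then efficient too.

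The worst case should be a law for which all values of $\nu$ are equally good. Such a law exists. Let
\begin{equation}
\label{eq_star}
\epsilon_*=b_*U,\qquad b_*^2=\frac{256}{27}V_1V_2V_3,
\end{equation}
where $U$ is uniform on $[-1,1]$, $V_1\sim\mathrm{Beta}(\frac34,\frac7{12})$, $V_2\sim\mathrm{Beta}(\frac54,\frac5{12})$ and $V_3\sim\mathrm{Beta}(\frac32,\frac12)$, all independent. We call the law of $\epsilon_*$ the \emph{Tutte law}. Lemma \ref{lm_tutte} shows that it has $I_\nu=1$ for all $\nu$, that its density at zero is $2/\pi$, and that
\begin{equation}
\label{eq_moments}
\E|\epsilon_*|^{2k}=\frac{2\,\Gamma(4k+2)}{\Gamma(k+2)\,\Gamma(3k+3)},\qquad k>-\tfrac12 .
\end{equation}
For $k=0,1,2,\dots$ these are the numbers $1,1,3,13,68,\dots$ of \citep{tutte}. In particular, the first five moments of $\epsilon_*$ agree with those of a standard Gaussian.

\subsection{Theoretical guarantee}

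\begin{assume}
\label{as_noise}
The noise has a density $f$ that is even and nonincreasing on $(0,\infty)$, with $f(0)=f(0+)<\infty$.
\end{assume}

\begin{theorem}
\label{thm_main}
Under Assumption \ref{as_noise},
$$
S\ \ge\ \frac{\pi^2}{16}\,B .
$$
Equality holds if and only if $\epsilon$ has the law of $c\,\epsilon_*$ for some $c>0$. In that case $I_\nu=c^{-2}$ for every $\nu$, and $\Ilad=\sup_\tau\Ihub(\tau)=16/(\pi^2c^2)$.
\end{theorem}

Thus committing to the Student family inflates the asymptotic variance by at most $16/\pi^2\approx1.62$, compared with an oracle who picks the best competitor and the best Huber threshold. The constant is already sharp against the tuned Huber loss alone.

Unimodality cannot be dropped from Theorem \ref{thm_main}. Let $\epsilon$ be uniform on $\{1\le|t|\le1+\delta\}$. Since $\psi_\nu'(t)\le\psi_\nu(t)/t$, the Cauchy--Schwarz inequality gives $S\le\E\epsilon^{-2}\le1$, while $\Irank=3/\delta^2$. Against the power losses $|t|^q$, however, no shape condition is needed. For $q>1$ put
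$$
I_{\ell_q}(\epsilon)=\frac{(q-1)^2(\E|\epsilon|^{q-2})^2}{\E|\epsilon|^{2q-2}} .
$$

\begin{theorem}
\label{thm_free}
Let the noise law be arbitrary.
\begin{enumerate}
\item[(a)] $S\ge\Isq$.
\item[(b)] If $\epsilon$ has a density that is continuous at zero, then $S\ge(\pi^2/16)\Ilad$. Equality holds if and only if $|\epsilon|$ has the law of $c|\epsilon_*|$ for some $c>0$.
\item[(c)] If $1<q<2$ and $\E|\epsilon|^{2q-2}<\infty$, then $S\ge I_{\ell_q}(\epsilon)/I_{\ell_q}(\epsilon_*)$.
\end{enumerate}
The Tutte law gives equality in all three parts.
\end{theorem}

One law is therefore least favourable for every $q\in[1,2]$, and the constants in (c) are explicit by \eqref{eq_moments}.

The data augmentation of \citep{mai} writes Student noise as a Gaussian scale mixture with Gamma precision. If the law of the precision is arbitrary, we can compare with all convex losses at once, including the optimal one of \citep{feng}.

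\begin{theorem}
\label{thm_mix}
Let $\epsilon\mid\omega\sim\mathcal N(0,1/\omega)$, where $\omega>0$ and $\E\sqrt\omega<\infty$. Let $I_{\mathrm{cvx}}$ be the supremum of $I(\psi)$ over nondecreasing $\psi$ with $0<\E\psi(\epsilon)^2<\infty$. Then $S\ge(\pi/8)\,I_{\mathrm{cvx}}$. In contrast, $S/I_{\mathrm{cvx}}$ is unbounded over mixtures of two centred Gaussians.
\end{theorem}

Since $\Irank=I(F-\frac12)$, where $F$ is the distribution function of $\epsilon$, we have $B\le I_{\mathrm{cvx}}$. Hence all four competitors can lose an arbitrarily large factor to the Student loss at the same time.

\section{A data augmentation algorithm with tuned $\nu$}
\label{sc_algo}

\subsection{Tuning $\nu$ and $\lambda$ from the weights}

Let $W=\nu/(\nu+\epsilon^2)$ be the E-step weight rescaled to $(0,1]$. Then
\begin{equation}
\label{eq_weights}
\E\psi_\nu'=\frac{\nu+1}{\nu}\,\E(2W^2-W),\qquad
\E\psi_\nu^2=\frac{(\nu+1)^2}{\nu}\,\E(W-W^2).
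\end{equation}
Algorithm \ref{algo} estimates these two quantities and then runs the E- and M-steps of \citep{mai}. It starts from a convex pilot estimator, as in the two-step method of Loh \citep{loh}.

\begin{algorithm}[H]
\caption{Heavy Lasso with tuned $\nu$}
\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Input:} data $(X,y)$, a constant $A>1$, a finite grid $\mathcal G\subset(0,\infty)$.
\STATE Let $\beta^{(0)}$ solve \eqref{eq_pen} with $\rho(t)=|t|$ and $\lambda=A\sqrt{2\log p/n}$.
\STATE For $\nu\in\mathcal G$ and $k=1,2$, let $\mu_k(\nu)=n^{-1}\sum_i[\nu/\{\nu+(y_i-x_i^\top\beta^{(0)})^2\}]^k$.
\STATE Choose $\nu\in\mathcal G$ maximizing $\widehat I_\nu=(2\mu_2-\mu_1)_+^2/\{\nu(\mu_1-\mu_2)\}$.
\STATE For this $\nu$, set $\lambda=A(\nu+1)\sqrt{2(\mu_1-\mu_2)\log p/(\nu n)}$.
\FOR{$t=0,1,2,\dots$}
\STATE E-step: $w_i=(\nu+1)/\{\nu+(y_i-x_i^\top\beta^{(t)})^2\}$.
\STATE M-step: $\beta^{(t+1)}\in\arg\min_\beta\{\frac1{2n}\sum_iw_i(y_i-x_i^\top\beta)^2+\lambda\|\beta\|_1\}$.
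\ENDFOR
\STATE \textbf{Output:} any limit point $\widehat\beta$ of $(\beta^{(t)})$.
\end{algorithmic}
\end{algorithm}

\subsection{Error in high dimensions}

\begin{assume}
\label{as_design}
The covariates are $\mathcal N(0,\mathbb I_p)$, and $\beta^*$ has $s\ge1$ nonzero entries. As $n\to\infty$, we have $p\to\infty$ and $r^2:=s\log p/n\to0$. The noise law, $A$ and $\mathcal G$ are fixed.
\end{assume}

There is no restriction on the size of $\beta^*$. For $I>0$ define
$$
\mathcal R(I)=\sum_{j=1}^p\min\Big\{(\beta^*_j)^2,\ \frac{2A^2\log p}{nI}\Big\}.
$$

\begin{theorem}
\label{thm_hd}
Under Assumptions \ref{as_noise} and \ref{as_design}, the output of Algorithm \ref{algo} satisfies
$$
\|\widehat\beta-\beta^*\|_2^2=\mathcal R\big(\max_{\nu\in\mathcal G}I_\nu\big)+o_P(r^2).
$$
Let $\rho$ be the $\ell_1$ loss, a Huber loss with any fixed threshold, or the squared loss if $\E\epsilon^2<\infty$. Let $\widehat\beta^\rho$ solve \eqref{eq_pen} with the same calibration $\lambda=A\{2\,\E\psi(\epsilon)^2\log p/n\}^{1/2}$. Then for every $\gamma>0$ and every sufficiently wide and fine grid, depending on $\gamma$ and the noise law,
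\begin{equation}
\label{eq_compare}
\|\widehat\beta-\beta^*\|_2^2\le\Big(\frac{16}{\pi^2}+\gamma\Big)\|\widehat\beta^\rho-\beta^*\|_2^2+o_P(r^2).
\end{equation}
The constant $16/\pi^2$ cannot be reduced, whatever the grid.
\end{theorem}

The proof uses a first-order expansion of the kind developed for convex penalized estimators by Bellec and Kuchibhotla \citep{bk}. Its role is to turn Theorem \ref{thm_main} into a statement about the estimators themselves.

\section{Conclusion}
\label{sc_conclusion}

With $\nu$ tuned, the Student loss keeps at least the fraction $\pi^2/16$ of the efficiency of the best of its four usual competitors under symmetric unimodal noise, and it can gain an unbounded factor. The Tutte law is the only worst case.

Some constants remain open. We do not claim that $\pi^2/16$ is optimal against the rank loss alone, or that $\pi/8$ is optimal in Theorem \ref{thm_mix}. Theorem \ref{thm_hd} is asymptotic, uses an isotropic Gaussian design and does not cover the rank Lasso. It concerns the point reached from the pilot, which need not be a global minimizer.

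\appendix
\section{Proofs}
\label{sc_proof}

Throughout, $\kappa=4/\pi$, so that $1.6211<\kappa^2<1.6212$. The functions \eqref{eq_uv} of the Tutte law are denoted by $u_*$ and $v_*$. The lemmas are proved after the theorems and do not depend on them.

Since $a^2v(a)\to1$ as $a\to\infty$, we always have $S>0$. Multiplying $\epsilon$ by $c$ divides $S$ and each benchmark by $c^2$. The lower bounds on $S$ are trivial if $S=\infty$. In the first two proofs we therefore normalize $S=1$. Lemma \ref{lm_compare} then gives $u\le u_*$ and $v\le v_*$.

\begin{proof}[\bf Proof of Theorem \ref{thm_free}]
(a) We have $I_\nu=\{a^2v(a)\}_+^2/\E\{\epsilon^2(1+\epsilon^2/a^2)^{-2}\}\ge\{a^2v(a)\}_+^2/\E\epsilon^2$. Let $a\to\infty$.

(b) The Poisson kernel is an approximate identity, so $\pi f(0)=u(0+)\le u_*(0+)=2$. This is $\Ilad\le\kappa^2$. If equality holds, then $\int_0^\infty v=2=\int_0^\infty v_*$. Since $v\le v_*$, we get $v=v_*$ and $u=u_*$. Thus $\epsilon^2$ and $\epsilon_*^2$ have the same Stieltjes transform, and hence the same law.

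(c) By scaling, there are constants $c_q,c_q'\in(0,\infty)$ such that
$$
|t|^{q-2}=c_q\int_0^\infty\frac{a^{q-1}}{a^2+t^2}\,da,\qquad
|t|^{2q-2}=c_q'\int_0^\infty\frac{a^{2q-3}t^2}{a^2+t^2}\,da .
$$
Therefore $\E|\epsilon|^{q-2}=c_q\int a^{q-2}u(a)\,da\le\E|\epsilon_*|^{q-2}$ and $\E|\epsilon|^{2q-2}=c_q'\int a^{2q-3}\{1-au(a)\}\,da\ge\E|\epsilon_*|^{2q-2}$. So $I_{\ell_q}(\epsilon)\le I_{\ell_q}(\epsilon_*)$.

Equality at the Tutte law follows in each part from Lemma \ref{lm_tutte}.
\end{proof}

Under Assumption \ref{as_noise}, Khinchine's representation of unimodal laws gives $\epsilon\overset{d}{=}bU$, with $b>0$ independent of $U$. Integrating over $U$,
\begin{equation}
\label{eq_b}
u(a)=\E\frac{\arctan(b/a)}{b},\qquad v(a)=\E\frac1{a^2+b^2}.
\end{equation}
Let $P(\tau)=\mathbb P(|\epsilon|\le\tau)=\E\min(1,\tau/b)$ and $H(\tau)=\E\min(\epsilon^2,\tau^2)$. Define $g(t)=(3-t^2)/2$ for $t\le1$ and $g(t)=1/t$ for $t\ge1$, and put $M(\tau)=\E g(b/\tau)$. Integrating over $U$ again,
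\begin{equation}
\label{eq_PHM}
H(\tau)=\tau^2\{1-\tfrac23M(\tau)\},\qquad P(\tau)\le M(\tau).
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
We must show that $B\le\kappa^2$.

\medskip\noindent Step 1: Squared, $\ell_1$ and Huber losses.\\
Theorem \ref{thm_free} gives $\Isq\le1$ and $\Ilad\le\kappa^2$. Lemma \ref{lm_huber} gives $\Ihub(\tau)<\kappa^2$ for every $\tau>0$.

\medskip\noindent Step 2: Rank loss.\\
Let $b'$ be an independent copy of $b$. Since $f(t)=\E[\mathbf 1\{|t|<b\}/(2b)]$ almost everywhere,
$$
\int f^2=\frac12\,\E\frac1{\max(b,b')}=\frac12\,\E\frac{P(b)}b .
$$
We claim that
\begin{equation}
\label{eq_rank}
\frac{P(\tau)}\tau\le\frac18+\frac{2.43}{2.048+\tau^2}\qquad\text{for all }\tau>0 .
\end{equation}
By Step 1 and \eqref{eq_PHM}, $P^2\le\kappa^2\tau^2(1-\frac23P)$. Hence $P/\tau\le\kappa(\sqrt{1+x^2}-x)$ with $x=\kappa\tau/3$. This bound is convex in $\tau$. It is below $1.274$ at $\tau=0$ and below $0.743$ at $\tau=4/3$, so $P/\tau\le1.28-0.4\tau$ on $(0,4/3]$. On that interval,
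$$
(1.155-0.4\tau)(2.048+\tau^2)=2.36544+\tau(-0.8192+1.155\tau-0.4\tau^2)<2.43,
$$
because the last quadratic never exceeds $0.015$. This proves \eqref{eq_rank} for $\tau\le4/3$.

For $\tau\ge4/3$ we use $P\le1$, and it suffices that $\tau^3/8-\tau^2+2.686\tau-2.048\ge0$. This cubic is increasing, since its derivative has discriminant $4-4.029<0$. Its value at $4/3$ exceeds $0.05$. So \eqref{eq_rank} holds.

By \eqref{eq_quartic}, $v_*(a)=1/4$ when $a^2=2.048$. Combining \eqref{eq_rank}, \eqref{eq_b} and $v\le v_*$ gives $\E\{P(b)/b\}\le1/8+2.43/4=0.7325$. Therefore $\Irank\le3(0.7325)^2<1.61<\kappa^2$.

\medskip\noindent Step 3: Equality.\\
The function $\Ihub$ is continuous. It tends to $\Ilad$ as $\tau\to0$ and to $\Isq$ as $\tau\to\infty$. In particular $B$ is finite under Assumption \ref{as_noise}, so equality is impossible when $S=\infty$. When $S=1$, the strict inequalities above show that $B=\kappa^2$ if and only if $\Ilad=\kappa^2$. By Theorem \ref{thm_free}(b) and symmetry, this happens exactly for the Tutte law. The values stated for that law follow from Lemma \ref{lm_tutte}.
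\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_mix}]
As in \citep{feng}, we bound $I_{\mathrm{cvx}}$ through a concave majorant of the density quantile function. Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. Put $T=\sqrt\omega$ and $J=\phi\circ\Phi^{-1}$, which is concave. Since $\phi(Tt)$ is nonincreasing in $T$, Chebyshev's association inequality and Jensen's inequality give
$$
f(t)=\E\{T\phi(Tt)\}\le\E T\cdot\E J(\Phi(Tt))\le\E T\cdot J(F(t)).
$$
The variable $Z=\Phi^{-1}(F(\epsilon))$ is standard Gaussian, and $J(F(t))=\E[Z\mathbf 1\{\epsilon>t\}]=-\E[Z\mathbf 1\{\epsilon\le t\}]$. Use the first form for $t>0$ and the second for $t\le0$. Fubini's theorem yields
$$
\int J(F)\,d\psi=\E\{Z\psi(\epsilon)\}\le\{\E\psi(\epsilon)^2\}^{1/2}.
$$
Hence $I_{\mathrm{cvx}}\le(\E T)^2=2\pi f(0)^2\le8S/\pi$, by Theorem \ref{thm_free}(b).

Now let $\epsilon\sim\alpha\,\mathcal N(0,1)+(1-\alpha)\,\mathcal N(0,\sigma^2)$ and let $\sigma\to\infty$. Both $\psi_\nu$ and $\psi_\nu'$ are bounded and vanish at infinity, so $I_\nu$ tends to $\alpha$ times its value under $\mathcal N(0,1)$. Theorem \ref{thm_free}(a) gives $\liminf S\ge\alpha$, whereas $I_{\mathrm{cvx}}\le(\E T)^2\to\alpha^2$. Since $\alpha\in(0,1)$ is arbitrary, the ratio is unbounded.
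\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_hd}]
Let $\rho$ be one of the stated convex losses, or $\rho_\nu$ with fixed $\nu$. Put $m=\E\psi'(\epsilon)$, which is positive; for $\rho_\nu$ this follows from \eqref{eq_b}. We allow any data-dependent $\lambda=(A+o_P(1))\{2\,\E\psi^2\log p/n\}^{1/2}$. Write
$$
L(\beta)=\frac1n\sum_i\rho(y_i-x_i^\top\beta),\qquad
\mathcal L(\beta)=L(\beta)+\lambda\|\beta\|_1,\qquad
\xi=\frac1n\sum_i\psi(\epsilon_i)x_i .
$$
Let $N(\Delta)=\max(\|\Delta\|_2,\|\Delta\|_1/\sqrt s)$ and $T_K=\{\Delta:N(\Delta)\le Kr\}$. By Lemma \ref{lm_expand}, for each fixed $K$,
\begin{equation}
\label{eq_approx}
\sup_{\Delta\in T_K}|\mathcal L(\beta^*+\Delta)-\mathcal L(\beta^*)-Q(\Delta)|=o_P(r^2),
\end{equation}
where $Q(\Delta)=\frac m2\|\Delta\|_2^2-\langle\xi,\Delta\rangle+\lambda(\|\beta^*+\Delta\|_1-\|\beta^*\|_1)$.

\medskip\noindent Step 1: The quadratic problem.\\
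Given the noise, $\xi$ has independent centred Gaussian entries with variance $n^{-2}\sum_i\psi(\epsilon_i)^2$. Fix $0<\eta<1-1/A$. With probability tending to one, $\|\xi\|_\infty\le(1-\eta)\lambda$, and we work on this event.

Let $\Delta^\circ$ minimize $Q$. Then $\beta^*+\Delta^\circ$ is the soft-thresholding of $\beta^*+\xi/m$ at level $\lambda/m$, so it vanishes outside the support of $\beta^*$. On that support $\xi$ has Euclidean norm $O_P(\sqrt{s/n})=o_P(r)$. Soft-thresholding is $1$-Lipschitz, and therefore
\begin{equation}
\label{eq_soft}
\|\Delta^\circ\|_2^2=\mathcal R(I(\psi))+o_P(r^2).
\end{equation}

\medskip\noindent Step 2: A barrier.\\
Put $l=\lambda\sqrt s$, so that $l/r$ converges in probability to a positive constant. We have $Q\le\frac m2N^2+2lN$ and
$$
Q(\Delta)\ge\tfrac m2\|\Delta\|_2^2-2l\|\Delta\|_2+\eta\lambda\|\Delta\|_1\ge\eta\,lN(\Delta)-5l^2/m .
$$
By \eqref{eq_approx}, for each $K_0$ there is $K>K_0$ such that, with probability tending to one, $\Delta^\circ\in T_K$ and
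\begin{equation}
\label{eq_barrier}
\min_{N(\Delta)=Kr}\mathcal L(\beta^*+\Delta)>\max_{\Delta\in T_{K_0}}\mathcal L(\beta^*+\Delta).
\end{equation}

\medskip\noindent Step 3: Convex losses.\\
Convexity and \eqref{eq_barrier} put $\widehat\Delta=\widehat\beta^\rho-\beta^*$ in $T_K$. Then \eqref{eq_approx} and the strong convexity of $Q$ give $\frac m2\|\widehat\Delta-\Delta^\circ\|_2^2\le Q(\widehat\Delta)-Q(\Delta^\circ)=o_P(r^2)$. Thus
\begin{equation}
\label{eq_convex}
\|\widehat\beta^\rho-\beta^*\|_2^2=\mathcal R(I(\psi))+o_P(r^2),\qquad N(\widehat\beta^\rho-\beta^*)=O_P(r).
\end{equation}
This applies in particular to the pilot $\beta^{(0)}$.

\medskip\noindent Step 4: The iteration for fixed $\nu$.\\
Let $G(\beta\mid\beta')$ be the M-step objective with weights computed at $\beta'$, shifted by a constant so that $G(\beta'\mid\beta')=\mathcal L(\beta')$. The loss $\rho_\nu(t)$ is concave in $t^2$, and both $\rho_\nu''$ and the weights are bounded. Hence
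\begin{equation}
\label{eq_mm}
\mathcal L(\beta)\le G(\beta\mid\beta')\le\mathcal L(\beta)+C_\nu\|X(\beta-\beta')\|_2^2/n .
\end{equation}
Since $G(\cdot\mid\beta^{(t)})$ is convex, $\mathcal L\le\mathcal L(\beta^{(t)})$ on the whole segment from $\beta^{(t)}$ to $\beta^{(t+1)}$. Choose $K_0$ so that $\beta^{(0)}-\beta^*\in T_{K_0}$ with probability as close to one as desired. By \eqref{eq_barrier}, the polygonal path of the iterates stays in $\beta^*+T_K$.

Let $\widehat\beta=\beta^*+\widehat\Delta$ be a limit point. For all $t$ and $\beta$, we have $\mathcal L(\widehat\beta)\le\mathcal L(\beta^{(t+1)})\le G(\beta\mid\beta^{(t)})$. Passing to the limit along a subsequence in \eqref{eq_mm} gives
$$
\mathcal L(\widehat\beta)\le\mathcal L(\beta)+C_\nu\|X(\beta-\widehat\beta)\|_2^2/n\qquad\text{for all }\beta .
$$
Take $\beta=\widehat\beta+h(\Delta^\circ-\widehat\Delta)$ with fixed $h\in(0,1)$. By \eqref{eq_approx}, the convexity of $Q$, and \eqref{eq_iso} applied on $T_{2K}$,
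$$
h\{Q(\widehat\Delta)-Q(\Delta^\circ)\}\le4C_\nu K^2h^2r^2+o_P(r^2).
$$
As $h$ is arbitrary, $\|\widehat\Delta-\Delta^\circ\|_2=o_P(r)$. With \eqref{eq_soft}, this gives $\|\widehat\Delta\|_2^2=\mathcal R(I_\nu)+o_P(r^2)$.

\medskip\noindent Step 5: Tuning and comparison.\\
By \eqref{eq_convex} and \eqref{eq_iso}, $\|X(\beta^{(0)}-\beta^*)\|_2^2/n=o_P(1)$. The weights are bounded Lipschitz functions of the residuals, so $\mu_k(\nu)\to\E W^k$ in probability. By \eqref{eq_weights}, $\widehat I_\nu\to I_\nu$ in probability and $\lambda$ has the required form. The grid is finite, so Step 4 holds for all its points simultaneously, and the chosen $\nu$ maximizes $I_\nu$ over $\mathcal G$ with probability tending to one. This proves the first claim.

By Theorem \ref{thm_main} and the continuity of $\nu\mapsto I_\nu$, a wide and fine grid has $\max_{\mathcal G}I_\nu\ge B/(\kappa^2+\gamma)$. Since $\mathcal R(I)\le\max(1,I'/I)\,\mathcal R(I')$, inequality \eqref{eq_compare} follows from \eqref{eq_convex}. For sharpness, take Tutte noise, $\rho(t)=|t|$ and nonzero coefficients $\pm1$. For every grid, the ratio of the two squared errors then tends to $\kappa^2$ in probability.
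\end{proof}

\begin{lemma}
\label{lm_tutte}
The Tutte law satisfies Assumption \ref{as_noise} and \eqref{eq_moments}, and
\begin{equation}
\label{eq_quartic}
v_*(a)\{1+v_*(a)\}^3=a^{-2}\qquad\text{for all }a>0 .
\end{equation}
In terms of a parameter $\theta\in(0,1)$,
\begin{equation}
\label{eq_param}
a=\frac{(1-\theta^2)^2}{\theta},\qquad v_*=\frac{\theta^2}{1-\theta^2},\qquad u_*=\theta+\theta^3 .
\end{equation}
Moreover $u_*/a=v_*+2v_*^2$, $I_\nu=1$ for all $\nu$, and the density at zero is $2/\pi$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_tutte}]
We factor the moments into Beta moments, as in \citep{penson}. Write $(x)_k=\Gamma(x+k)/\Gamma(x)$. By \eqref{eq_star} and Gauss's multiplication formula,
$$
\E b_*^{2k}=\Big(\frac{256}{27}\Big)^k\frac{(3/4)_k(5/4)_k(3/2)_k}{(4/3)_k(5/3)_k(2)_k}
=\frac{\Gamma(4k+3)}{\Gamma(k+2)\,\Gamma(3k+3)} .
$$
Multiplying by $\E|U|^{2k}=1/(2k+1)$ gives \eqref{eq_moments}. With $z=a^{-2}$ small, \eqref{eq_b} gives
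$$
v_*(a)=\sum_{k\ge0}\frac{(-1)^k}{k+1}\binom{4k+2}{k}z^{k+1}.
$$
By Lagrange inversion, this series solves $v=z(1+v)^{-3}$. Both sides of \eqref{eq_quartic} are real analytic on $(0,\infty)$, so the identity holds for all $a$.

Setting $\theta^2=v_*/(1+v_*)$ gives the first two formulas in \eqref{eq_param}. Since $da/d\theta=-(1-\theta^2)(1+3\theta^2)/\theta^2$, we obtain $du_*/d\theta=1+3\theta^2$. As $u_*\to0$ when $\theta\to0$, the third formula follows. Substitution gives $u_*/a=v_*+2v_*^2$, so $I_\nu=1$ by \eqref{eq_key}. Finally, $\epsilon_*$ is a mixture of centred uniform variables, and its density at $0+$ is $\E\{1/(2b_*)\}=u_*(0+)/\pi=2/\pi$.
\end{proof}

\begin{lemma}
\label{lm_compare}
For any noise law with $S\le1$, we have $u\le u_*$ and $v\le v_*$ on $(0,\infty)$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_compare}]
Let $h$ be the inverse of $t\mapsto t+2t^2$ on $[0,\infty)$. It is increasing and $1$-Lipschitz. By \eqref{eq_key} and Lemma \ref{lm_tutte},
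$$
v\le h(u/a),\qquad v_*=h(u_*/a).
$$
Put $d=u-u_*$. Wherever $d>0$,
$$
(ad)'=d-a(v-v_*)\ge d-a\{h(u/a)-h(u_*/a)\}\ge0 .
$$
So if $d(a_0)>0$, then $ad(a)\ge a_0d(a_0)>0$ for all $a\ge a_0$. This is impossible, because $au(a)$ and $au_*(a)$ both tend to $1$. Hence $u\le u_*$, and then $v\le h(u/a)\le h(u_*/a)=v_*$.
\end{proof}

\begin{lemma}
\label{lm_huber}
Under Assumption \ref{as_noise}, if $S\le1$, then $\Ihub(\tau)<\kappa^2$ for every $\tau>0$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_huber}]
We must show that $P(\tau)^2<\kappa^2H(\tau)$.

\medskip\noindent Step 1: A majorant for $g$.\\
We claim that
\begin{equation}
\label{eq_major}
g(t)\le\frac2\pi\Big\{\frac{\arctan(t/2)}t+\frac2{t^2+3/4}\Big\},\qquad t>0 .
\end{equation}
For $t\ge1$, put $y=2/t\in(0,2]$. The claim reads $\arctan y\le y/(1+3y^2/16)$, and it suffices to show $\arctan y\le y/(1+y^2/5)$. The right side minus the left side vanishes at $0$ and has a derivative with the sign of $5-3y^2$. At $y=2$ it equals $10/9-\arctan2>0$. It is therefore nonnegative on $[0,2]$.

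For $t\le1$, use $\arctan(t/2)/t\ge1/2-t^2/24$. With $c=\pi/4-1/24$, it remains to show $2/(t^2+3/4)+ct^2\ge3\pi/4-1/2$. By the AM--GM inequality, the left side is at least $2\sqrt{2c}-3c/4>1.88$. The right side is below $1.86$.

Now take $t=b/\tau$ in \eqref{eq_major} and average. By \eqref{eq_b} and Lemma \ref{lm_compare},
\begin{equation}
\label{eq_D}
M(\tau)\le\kappa\tau D(\tau),\qquad D(\tau):=\tfrac12u_*(2\tau)+\tau\,v_*(\sqrt3\,\tau/2).
\end{equation}

\medskip\noindent Step 2: Thresholds $\tau\le0.882$.\\
Put $x=\kappa\tau/3<0.425\tau$. It suffices to prove
\begin{equation}
\label{eq_goal}
D(\tau)<\sqrt{1+x^2}-x .
\end{equation}
Indeed, \eqref{eq_goal} gives $D^2<1-2xD$. Then \eqref{eq_PHM} and \eqref{eq_D} yield $P^2\le\kappa^2\tau^2D^2<\kappa^2\tau^2(1-2xD)\le\kappa^2H$.

Let $\tau_1=128/375$ and $\tau_2=0.882$. Taking $\theta=0.6$ and $\theta=0.4$ in \eqref{eq_param} gives the exact values $u_*(2\tau_1)=0.816$ and $u_*(2\tau_2)=0.464$.

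Suppose first that $\tau\le\tau_1$. Since $z(1+z)^3\le(z+3/4)^4$ for $z\ge0$, equation \eqref{eq_quartic} gives $v_*(a)\ge a^{-1/2}-3/4$. Integrating, $u_*(a)\le2-2\sqrt a+3a/4$. For $z\ge1$,
$$
z(1+z)^3-(z+\tfrac23)^4=\tfrac13z^3+\tfrac13z^2-\tfrac5{27}z-\tfrac{16}{81}>0 .
$$
If $a^2\le1/8$, then $v_*(a)\ge1$, and so $v_*(a)\le a^{-1/2}-2/3$. This applies to $a=\sqrt3\,\tau/2$. Consequently
$$
D(\tau)\le1-\big\{\sqrt2-(4/3)^{1/4}\big\}\sqrt\tau+\frac\tau{12}
\le1-\frac{\sqrt\tau}3+\frac\tau{12}<1-0.425\tau,
$$
where the last step uses $\tau<0.35$. This implies \eqref{eq_goal}.

Suppose next that $\tau_1\le\tau\le\tau_2$. By \eqref{eq_param}, $av_*(a)=\theta(1-\theta^2)\le2/(3\sqrt3)$. Hence
$$
D(\tau)\le\tfrac49+\tfrac12u_*(2\tau).
$$
The right side is convex, because $v_*$ is decreasing. It is below $0.853$ at $\tau_1$ and below $0.677$ at $\tau_2$. On the other hand, $\sqrt{1+x^2}\ge(24+7x)/25$, so
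$$
\sqrt{1+x^2}-x\ge0.96-0.306\tau .
$$
This linear function exceeds $0.855$ at $\tau_1$ and $0.690$ at $\tau_2$. Thus \eqref{eq_goal} holds on $[\tau_1,\tau_2]$.

\medskip\noindent Step 3: Thresholds $\tau>0.882$ with $P(\tau)<0.78$.\\
The function $H$ is nondecreasing. By \eqref{eq_PHM}, \eqref{eq_D} and $D(\tau_2)<0.677$,
$$
H(\tau)\ge H(\tau_2)\ge\tau_2^2\big(1-\tfrac23\kappa\tau_2\cdot0.677\big)>0.38 .
$$
Therefore $P^2/H<0.78^2/0.38<1.61<\kappa^2$.

\medskip\noindent Step 4: Thresholds with $P(\tau)\ge0.78$.\\
Here we compare with the single Student loss given by $a=2\tau$. For all real $t$, we have $|t|/(1+t^2/a^2)\le\min(|t|,\tau)$. Hence
$$
1\ge I_{a^2}\ge\{a^2v(a)\}^2/H(\tau).
$$
Put $z=\min(1,\tau/b)$, so that $\E z=P(\tau)$. Then
$$
\frac{a^2}{a^2+b^2}\ge\frac{4z^2}{1+4z^2}\ge\frac{17z-1}{20},
$$
because $80z^2-(17z-1)(1+4z^2)=(1-z)(68z^2-16z+1)\ge0$. By \eqref{eq_b}, $a^2v(a)\ge(17P-1)/20$, which exceeds $\pi P/4$ when $P\ge0.78$. It follows that $P^2<\kappa^2H$.
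\end{proof}

\begin{lemma}
\label{lm_expand}
In the setting of the proof of Theorem \ref{thm_hd}, for each fixed $K$,
\begin{gather}
\sup_{\Delta\in T_K}\big|\|X\Delta\|_2^2/n-\|\Delta\|_2^2\big|=o_P(r^2),\label{eq_iso}\\
\sup_{\Delta\in T_K}\big|L(\beta^*+\Delta)-L(\beta^*)+\langle\xi,\Delta\rangle-\tfrac m2\|\Delta\|_2^2\big|=o_P(r^2).\notag
\end{gather}
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_expand}]
Write $\E_n$ for the sample average and $t=x^\top\Delta$. Suprema without a subscript are over $\Delta\in T_K$, and $C$ denotes an absolute constant.

\medskip\noindent Step 1: Two uniform bounds.\\
For $\zeta\sim\mathcal N(0,\mathbb I_p)$, we have $\E\sup|\langle\zeta,\Delta\rangle|\le Kr\sqrt{2s\log(2p)}\le CK\sqrt n\,r^2$. The matrix deviation inequality \citep[Theorem 9.1.1]{vershynin} states that
$$
\E\sup\big|\|X\Delta\|_2-\sqrt n\,\|\Delta\|_2\big|\le C\,\E\sup|\langle\zeta,\Delta\rangle| .
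$$
So the left side of \eqref{eq_iso} is $O_P(r^3)$. This also settles the squared loss, and from now on $\psi$ is bounded.

Let $\varphi(\epsilon,\cdot)$ vanish at zero and be $\ell(\epsilon)$-Lipschitz. Symmetrization and the contraction inequality \citep[Theorem 4.12]{lt} give, with independent random signs $\sigma_i$,
\begin{equation}
\label{eq_contr}
\E\sup|(\E_n-\E)\varphi(\epsilon,t)|
\le4\,\E\sup\Big|\frac1n\sum_i\sigma_i\ell(\epsilon_i)x_i^\top\Delta\Big|
\le CK\{\E\ell(\epsilon)^2\}^{1/2}r^2 .
\end{equation}
Apply this to $\min(t^2,r)$, which is $2\sqrt r$-Lipschitz, and combine it with \eqref{eq_iso}. Since $\E(t^2-r)_+\le\E t^4/r\le3K^4r^3$, we obtain
\begin{equation}
\label{eq_tail}
\sup\,(\E_n+\E)(t^2-r)_+=o_P(r^2).
\end{equation}

\medskip\noindent Step 2: Fluctuation of the remainder.\\
Let $R(\epsilon,t)=\rho(\epsilon-t)-\rho(\epsilon)+\psi(\epsilon)t$. For fixed $\delta>0$, let $R_\delta$ be $R$ with $t$ clipped to $[-\delta,\delta]$. It is Lipschitz in $t$ with constant $\ell_\delta(\epsilon)=\sup_{|y|\le\delta}|\psi(\epsilon-y)-\psi(\epsilon)|$. Since $\psi$ is bounded and almost surely continuous at $\epsilon$, we have $\E\ell_\delta^2\to0$ as $\delta\to0$. Once $r\le\delta^2$,
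$$
|R-R_\delta|\le2\|\psi\|_\infty(|t|-\delta)_+\le\|\psi\|_\infty(t^2-r)_+/\delta .
$$
Use \eqref{eq_contr} for $R_\delta$ and \eqref{eq_tail} for the difference. Letting $n\to\infty$ and then $\delta\to0$ gives $\sup|(\E_n-\E)R|=o_P(r^2)$.

\medskip\noindent Step 3: Mean of the remainder.\\
The function $y\mapsto\E\psi(\epsilon)-\E\psi(\epsilon-y)$ is Lipschitz and has derivative $m$ at zero. For the $\ell_1$ loss, this uses that $f$ is bounded and continuous at zero. Hence, for real $y\ne0$, the ratio $\E R(\epsilon,y)/y^2$ is bounded and tends to $m/2$ as $y\to0$. Now $t\sim\mathcal N(0,\|\Delta\|_2^2)$ is independent of $\epsilon$. Dominated convergence gives $\E R(\epsilon,t)=(m/2+o(1))\|\Delta\|_2^2$ uniformly on $T_K$. Since $\E_nR=L(\beta^*+\Delta)-L(\beta^*)+\langle\xi,\Delta\rangle$, the lemma follows.
\end{proof}

\end{document}
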